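# The Price of Asymptotic Optimality in Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best arm of a unimodal bandit can be identified with risk $\delta$ from about $T^\star\log(1/\delta)$ samples on average, where $T^\star$ involves only the best arm and its neighbors. We show that an algorithm with this guarantee cannot obey a comparable bound with probability $1-\delta$, and we determine the loss for Gaussian arms. Every asymptotically optimal algorithm needs $(8d^{-2}-o(1))\log(1/\delta)$ samples to stop with probability $1-\delta$, where $d$ is the smallest difference between adjacent means *anywhere* in the instance. A single tie between two adjacent poor arms therefore excludes every bound of order $\log(1/\delta)$. The order $d^{-2}$ is attained on every instance, and the constant $8$ is sharp. For algorithms within a factor $1+\varepsilon$ of optimal in expectation, we find the best high-probability complexity up to universal constants, for every multiset of means and every $\varepsilon\in[0,1]$. On flat instances with $K$ arms and gap $\Delta$, it is equivalent to $\frac{K-2}{2\varepsilon\Delta^2}\log(1/\delta)$ for small $\varepsilon$.

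## 1 INTRODUCTION

A learner faces $K\ge3$ Gaussian arms with unit variance and unknown mean vector $\mu$. At time $t$ it chooses an arm $I_t$, possibly at random, and receives $X_t$ with mean $\mu_{I_t}$. It knows that $\mu$ belongs to the set $\mathcal S$ of *unimodal* vectors. These have a unique maximizer $i^\star(\mu)$, are nondecreasing before it, and are nonincreasing after it. At a stopping time $\tau_\delta$ the learner names an arm $\hat\imath$. An *algorithm* is a family of such strategies, indexed by $\delta\in(0,1/3]$, that is $\delta$-correct:
$$\mathbb P_\mu(\tau_\delta<\infty,\ \hat\imath\ne i^\star(\mu))\le\delta\qquad\text{for all }\mu\in\mathcal S .$$
We write $L=\log(1/\delta)$ throughout.

Poiani et al. (2025) showed that the best possible limit of $\mathbb E_\mu[\tau_\delta]/L$ is a characteristic time $T^\star(\mu)$ whose optimal allocation is *sparse*: it uses at most three arms. Their algorithms U-TaS and O-TaS attain it, and their UniTT nearly does. The other arms affect only lower-order terms.

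A second standard criterion asks for a number of samples that suffices with probability $1-\delta$ (Even-Dar et al., 2006). Its leading constant is
$$Q(\mu)=\inf\{M>0:\ \mathbb P_\mu(\tau_\delta>ML)\le\delta\text{ for all small enough }\delta\}.$$
We ask how far the guarantees of Poiani et al. can be strengthened in this direction. Let $\mathcal A_\varepsilon$ be the class of algorithms with *slack* $\varepsilon$, meaning that
$$\limsup_{\delta\to0}\mathbb E_\lambda[\tau_\delta]/L\le(1+\varepsilon)\,T^\star(\lambda)\tag{1}$$
for all $\lambda\in\mathcal S$. Thus $\mathcal A_0$ is the class of asymptotically optimal algorithms. Sparsity turns out to be the obstacle. An algorithm in $\mathcal A_0$ must nearly stop sampling all but three arms, so it is slow to notice when it has chosen the wrong three.

**Related Work.** Unimodal bandits were first studied for regret (Yu and Mannor, 2011; Combes and Proutiere, 2014). Without using the structure, Successive Elimination has $Q=O(H_1)$, where $H_1=\sum_{j\ne i^\star}(\mu_{i^\star}-\mu_j)^{-2}$ (Even-Dar et al., 2006). The boosting method of Balagopalan et al. (2026), applied to UniTT, gives $Q=O(H_1\log H_1)$ for means in $[0,1]$. With a fixed budget, Ghosh et al. (2024) prove an upper bound governed by the smallest adjacent gap and a lower bound governed by the neighbors of the best arm. For unstructured bandits, Balagopalan et al. (2025) obtain exponential tails for $\tau_\delta$, and they list high-probability guarantees for Track-and-Stop and Top Two as unknown. None of these works relates $Q$ to optimality in expectation.

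The closest result in spirit concerns regret. Fan and Glynn (2021) show that asymptotically optimal regret minimizers have heavy-tailed regret, and Simchi-Levi et al. (2023) study the resulting trade-offs.

Several of our tools are borrowed. Changes of measure to a minimax mixture appear in Degenne and Koolen (2019). Lower bounds over rearrangements and harmonic allocations appear in Audibert et al. (2010), and a logarithmic price of adaptation in Carpentier and Locatelli (2016). Guessing an instance and then verifying it goes back to Kiefer and Sacks (1963), and Karnin (2016) applied the idea to structured bandits, including unimodal ones. Search with backtracking is due to Feige et al. (1994) and was used under shape constraints by Cheshire et al. (2020).

**Contributions.**

**(1)** On every instance, the best value of $Q$ in $\mathcal A_0$ is of order $d_1^{-2}$, where $d_1$ is the smallest adjacent gap. One algorithm attains this order everywhere (Theorems 2.1 and 3.3).

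**(2)** For every $\varepsilon\in[0,1]$ and $\mu\in\mathcal S$, with $G_\varepsilon$ defined in (2) below,
$$\inf_{\mathcal A_\varepsilon}\ \max_{\mu'\in[\mu]}Q(\mu')\asymp G_\varepsilon(\mu),$$
where $[\mu]$ is the set of unimodal rearrangements of $\mu$. Over all algorithms, the value is of order $G_1(\mu)$ (Theorems 2.2, 3.1, 3.3 and 3.4).

**(3)** For $\varepsilon>0$, a single algorithm that must serve all multisets of means loses a factor of exact order $\log\min\{K,3/\varepsilon\}$ (Theorems 2.3 and 3.4).

**(4)** On the flat instances of Poiani et al., we obtain the sharp constant and a lower bound at fixed $\delta$ (Theorems 2.4 and 3.4).

**Setting and Notation.** The letters $c,C$ denote positive universal constants, and $\asymp$ hides such constants. Asymptotic notation in $\delta$ treats everything else as fixed. We set $1/0=\infty$. Let $N_j(t)$ count the pulls of arm $j$ up to time $t$, and let $\mathcal N(i)=\{i-1,i+1\}\cap[K]$. For $n\in\mathbb R_+^K$, put $\|x\|_n^2=\frac12\sum_jn_jx_j^2$.

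Let $d_1\le d_2$ be the two smallest of the $K-1$ gaps $|\mu_{j+1}-\mu_j|$. Sort the means as $\mu_{(1)}>\mu_{(2)}\ge\dots\ge\mu_{(K)}$. For $k\in[K-1]$, define
$$s_k=\mu_{(k)}-\mu_{(k+1)},\qquad U_k=\frac1k\sum_{j\le k}(\mu_{(j)}-\mu_{(k+1)})^2,\qquad G_\varepsilon(\mu)=\max_k\frac1{s_k^2+\varepsilon U_k}.\tag{2}$$
Let $U=U(\mu)=\min_kU_k>0$. Since $s_k^2\le U_k$, we have $1/(2U)\le G_1\le 1/U$. Also $G_\varepsilon\ge G_1$ for $\varepsilon\le1$.

For $\lambda\in\mathcal S$ with best arm $i$, Theorem 2.2 of Poiani et al. (2025) reads, in the Gaussian case,
$$T^\star(\lambda)=\min\Big\{\sum_jn_j:\ n\in\mathbb R_+^K,\ \ \frac2{n_i}+\frac2{n_j}\le(\lambda_i-\lambda_j)^2\ \text{ for all } j\in\mathcal N(i)\Big\}.\tag{3}$$
The minimizer $n^\star(\lambda)$ is supported on the *core* $\mathcal C(\lambda)=\{i\}\cup\mathcal N(i)$.

## 2 LOWER BOUNDS

All our lower bounds use a *decoy*, an instance $\lambda$ with a very low peak at a wrong place. Certifying that peak takes a long time, and (1) allows only about $\varepsilon T^\star(\lambda)L$ pulls outside its core. If $\mu$ is close to $\lambda$ on the core, then with probability greater than $\delta$ the algorithm behaves under $\mu$ as it does under $\lambda$. The proofs are in Appendix B.

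### 2.1 Dependence in the Bandit Model

**Theorem 2.1.** *For every algorithm in $\mathcal A_0$, every $\mu\in\mathcal S$ and every $M>0$,*
$$\mathbb P_\mu(\tau_\delta>ML)\ge\delta^{\,Md_1^2/8+o(1)} .$$
*Hence $Q(\mu)\ge8/d_1^2$. In particular, $Q(\mu)=\infty$ if two adjacent arms have the same mean.*

The bound holds at $\mu$ itself, and the pair that defines $d_1$ may be arbitrarily far below the best arm.

Consider the *flat instance* $\mu^{(j)}$, with mean $\Delta>0$ at arm $j$ and $0$ elsewhere. For $j\ge3$, the proof needs (1) only at instances whose best arm is arm 1. Both U-TaS and UniTT are asymptotically optimal there (Poiani et al., 2025, Theorems 3.2 and 3.7). So both exceed any fixed multiple of $L$ on $\mu^{(j)}$ with probability $\delta^{o(1)}$, already for $K=3$.

### 2.2 Dependence in the Slack

With positive slack, an algorithm can spend its spare samples on a favorite location. We therefore take the worst rearrangement of the means.

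**Theorem 2.2.** *Let $\mu\in\mathcal S$ and $\varepsilon\in[0,1]$. Every algorithm in $\mathcal A_\varepsilon$ satisfies*
$$\max_{\mu'\in[\mu]}Q(\mu')\ge G_\varepsilon(\mu)/48 .$$
*Every algorithm, whatever its slack, satisfies $\max_{\mu'\in[\mu]}Q(\mu')\ge1/(2U(\mu))$.*

The two terms in (2) are the two ways to expose a decoy placed at rank $k+1$. Samples on its core reveal the slope $s_k$. The spare fraction $\varepsilon$ of the samples reveals the $k$ better arms, whose mean squared excess is $U_k$.

An algorithm that does not know the multiset of means must also search over $k$. For $\varepsilon\in(0,1]$, put $\ell=\log\min\{K,3/\varepsilon\}>1$.

**Theorem 2.3.** *Let $\varepsilon\in(0,1]$. For every algorithm in $\mathcal A_\varepsilon$, there is $\mu\in\mathcal S$ with $Q(\mu)\ge c\,\ell\,G_\varepsilon(\mu)$.*

### 2.3 Dependence in the Number of Arms

Poiani et al. (2025, Theorem 2.3) proved a lower bound of order $K/\Delta^2$ on flat instances that does not grow with $L$. For the high-probability criterion, this cost is multiplied by $L/\varepsilon$.

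**Theorem 2.4.** *(i) Let $\varepsilon\in(0,1]$. Every algorithm in $\mathcal A_\varepsilon$ satisfies*
$$\max_jQ(\mu^{(j)})\ge(1-5\sqrt\varepsilon)\,\frac{K-2}{2\varepsilon\Delta^2}.$$

*(ii) Fix $\delta$ and $1\le r\le L/256$. Suppose that a $\delta$-correct strategy has $\mathbb E_\lambda[\tau_\delta]\le T^\star(\lambda)(L+r)$ whenever $T^\star(\lambda)=(K-2)L/(64r\Delta^2)$. Then, for some $j$,*
$$\mathbb P_{\mu^{(j)}}\Big(\tau_\delta>\frac{(K-2)L^2}{1024\,r\Delta^2}\Big)>\delta .$$

For example, a remainder $r=\sqrt L$ in expectation forces a $(1-\delta)$-quantile of order at least $KL^{3/2}/\Delta^2$.

## 3 ALGORITHMS

We first give a search that is optimal for $Q$ alone. We then use it as a fallback inside algorithms with a prescribed slack. The proofs are in Appendices C to E.

### 3.1 Backtracking Search

The search runs in phases $p=0,1,\dots$, always with fresh samples. Let $D=\lceil\log_2K\rceil$. In phase $p$, set
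$$v=2^{-p}L,\qquad\delta_p=\frac{\delta}{8(p+1)^2},\qquad\chi=\Big(\sqrt{2DK}+\sqrt{2\log(1/\delta_p)}\Big)^2,\qquad n=\frac{40\chi}{Dv}.$$

**Walk.** Keep a stack of *claims*, where the claim $(a,k)$ asserts that $|i^\star(\mu)-a|\le2k-2$. The stack starts with the true claim $(1,2^D)$, which is never removed. Repeat the following step $2D$ times, with $(a,k)$ the top claim and $k'=\lceil k/2\rceil$.

1. Pull each arm of $W=\{j\in[K]:|j-a|\le3k-2\}$ exactly $\lceil n/k'\rceil$ times. Call the resulting means $\hat\mu_j$.
2. Look for $\theta\in\mathcal S$ with $U(\theta)\ge v$, $\ |i^\star(\theta)-a|\le2k-2$ and $\sum_{j\in W}(\hat\mu_j-\theta_j)^2<k'v/8$. If there is one, push $(i^\star(\theta),k')$, taking the smallest possible index. Otherwise pop the top claim.

**Test.** Let $a$ be the arm in the final top claim. Pull $a$ and its neighbors $\lceil16\log(1/\delta_p)/v\rceil$ times each. Output $a$ if its empirical mean exceeds that of each neighbor by at least $\sqrt v/2$. Otherwise start the next phase.

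**Theorem 3.1.** *For every $\mu\in\mathcal S$, the search errs with probability at most $\delta/2$ and uses $O(L)$ samples in expectation. With probability at least $1-\delta/2$, it uses at most $(C/U(\mu)+o(1))L$ samples.*

This matches the second part of Theorem 2.2. It also improves on the complexities $H_1$ and $d_1^{-2}$ of earlier work, since $1/U\le\min\{H_1,2/d_1^2\}$ by Lemma F.2.

### 3.2 Guess and Verify

A *schedule with slack $\varepsilon$* assigns measurably to each $\lambda\in\mathcal S$ a coordinatewise nondecreasing path $n^\lambda:[0,P_\lambda]\to\mathbb R_+^K$ such that
$$\sum_jn_j^\lambda(x)=x,\qquad n^\lambda(P_\lambda)\ge n^\star(\lambda),\qquad P_\lambda\le(1+\varepsilon)T^\star(\lambda).$$
We say that $\lambda$ *survives at $n$* under $\mu$ if $\|\lambda-\mu\|_n\le1$. Let $\Phi(\mu)$ be the supremum of the masses $x$ such that some $\lambda\in\mathcal S$ survives at $n^\lambda(x)$.

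Put $\Lambda=\big(L^{3/8}+\sqrt{K/2}+\sqrt{\log(2/\delta)}\big)^2$, so that $\Lambda\sim L$. Each of the following stages uses fresh samples.

1. **Guess.** Pull each arm $\lceil L^{2/3}\rceil$ times, and let $i$ be the empirical best arm. As in U-TaS, let $\lambda_j$ be the smallest empirical mean between $j$ and $i$, both included. Then $\lambda\in\mathcal S$ almost surely. If $T^\star(\lambda)>L$, go to stage 3.
2. **Verify.** For $t=1,\dots,\lceil\Lambda P_\lambda\rceil$, bring the counts of this stage up to $m(t)=\lceil\Lambda\, n^\lambda(\min\{t/\Lambda,P_\lambda\})\rceil$, rounding each coordinate. Go to stage 3 as soon as the empirical means satisfy $\|\hat\mu(t)-\lambda\|_{m(t)}>L^{3/8}$. If this never happens, output $i$.
3. **Search.** Run the backtracking search.

**Lemma 3.2.** *For any schedule with slack $\varepsilon$, this procedure belongs to $\mathcal A_\varepsilon$, and $Q(\mu)\le\Phi(\mu)+C/U(\mu)$ for all $\mu\in\mathcal S$.*

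### 3.3 Schedules

It remains to choose the path. We describe each path with a convenient parameter, of which the mass is a continuous increasing function. Write $i=i^\star(\lambda)$, $T=T^\star(\lambda)$ and $n^\star=n^\star(\lambda)$.

**Round-Robin Schedule.** Take $n_j=\min\{h,n_j^\star\}$ for $0\le h\le n_i^\star$. This schedule has slack $0$.

**Theorem 3.3.** *The round-robin schedule gives an algorithm in $\mathcal A_0$ such that, for all $\mu\in\mathcal S$,*
$$Q(\mu)\le\frac8{d_1^2}+\frac{16}{d_2^2}+\frac C{U(\mu)} .$$
*In particular, $Q(\mu)\le C/d_1^2\le CG_0(\mu)$.*

If one gap away from the peak tends to $0$ while the others stay fixed and positive, the last two terms remain bounded. The constant $8$ in Theorem 2.1 is therefore sharp.

**Audited Schedules.** Let $\varepsilon\in(0,1]$ and $w=n^\star/T$. An *audit* is a family of probability vectors $a(z)$ on $[K]$, for $z>0$, which may depend on $\lambda$. It defines the path
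$$n=Mw+\int_0^ya(z)\,dz,\qquad y=\min\{M,\varepsilon T\},\qquad0\le M\le T.\tag{4}$$
This schedule has slack $\varepsilon$, and it spends its spare samples early.

**Theorem 3.4.** *Let $\varepsilon\in(0,1]$. Suitable audits give algorithms in $\mathcal A_\varepsilon$ with the following guarantees.*

*(i) For each $\mu\in\mathcal S$, there is one with $\max_{\mu'\in[\mu]}Q(\mu')\le CG_\varepsilon(\mu)$.*

*(ii) There is one with $Q(\mu)\le C\ell\,G_\varepsilon(\mu)$ for all $\mu\in\mathcal S$.*

*(iii) There is one with $Q(\mu^{(j)})\le(1+C\sqrt\varepsilon)\frac{K-2}{2\varepsilon\Delta^2}$ for all $j$ and all $\Delta>0$.*

The algorithm in (i) uses the multiset of means only as a hint. It is $\delta$-correct and satisfies (1) on all of $\mathcal S$.

## 4 EXAMPLES

**Three Arms.** Let $\mu=(0,d,1)$ with $0<d\le1/2$. Both $T^\star$ and $H_1$ stay bounded as $d\to0$, but the best value of $Q$ in $\mathcal A_0$ is $8/d^2+O(1)$. For this criterion, using the structure optimally in expectation is arbitrarily worse than ignoring it.

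**Power Profiles.** Let $\mu_j=-(j-1)^\alpha$ with $0<\alpha\le1$, so that $T^\star=8$. Up to constants depending on $\alpha$, we have $s_k\asymp k^{\alpha-1}$ and $U_k\asymp k^{2\alpha}$. Hence
$$G_\varepsilon(\mu)\asymp\min\{K^2,1/\varepsilon\}^{1-\alpha}.$$
Every power of $1/\varepsilon$ below $1$ thus occurs as a trade-off. For $\alpha=1/4$, the orders on the worst rearrangement are as follows.

| Algorithm | Order of $Q$ |
|---|---|
| Best in $\mathcal A_0$ | $K^{3/2}$ |
| Best in $\mathcal A_\varepsilon$ | $\min\{K^{3/2},\varepsilon^{-3/4}\}$ |
| Successive Elimination (upper bound) | $K^{1/2}$ |
| Backtracking search | $1$ |

## 5 PERSPECTIVES

Three arms determine the expected cost of unimodal identification. The high-probability cost depends on all the means, and as the expected cost approaches its optimum it comes to depend on the flattest edge of the instance.

Our results are for Gaussian arms, and our upper bounds are asymptotic in $\delta$. We do not claim that the feasibility problem in the walk can be solved efficiently. An efficient version, exact constants on general instances, and the analogue of $G_\varepsilon$ on graphs are open.

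## A OUTLINE

Appendix B proves the lower bounds. Appendix C analyzes the search, Appendix D proves Lemma 3.2, and Appendix E treats the schedules. Appendix F contains the elementary facts (F1)–(F4) and two lemmas used along the way. We write $\tau$ for $\tau_\delta$.

## B LOWER BOUNDS

Given $\lambda$ and a finitely supported distribution $\pi$ on $\mathcal S$, write
$$b_j=\tfrac12\,\mathbb E_{\theta\sim\pi}(\lambda_j-\theta_j)^2 .$$
Let $b_{\rm in}$ and $b_{\rm out}$ be the maxima of $b_j$ inside and outside $\mathcal C(\lambda)$, an empty maximum being $0$. Let $N_{\rm in}$ and $N_{\rm out}$ count the pulls inside and outside $\mathcal C(\lambda)$.

### B.1 Decoys

The first lemma shows that pulls outside the core cannot replace pulls inside it.

**Lemma B.1.** *For every algorithm, every $\lambda\in\mathcal S$ and $0<M<T^\star(\lambda)$, we have $\mathbb P_\lambda(\tau<\infty,\ N_{\rm in}(\tau)\le ML)\to0$.*

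*Proof.* Let $i=i^\star(\lambda)$ and $T=T^\star(\lambda)$, and fix $M'\in(M,T)$. Let $w$ be a probability vector on $\mathcal C(\lambda)$. We first find $j\in\mathcal N(i)$ and $x\in[\lambda_j,\lambda_i]$ with
$$\tfrac12w_i(\lambda_i-x)^2+\tfrac12w_j(\lambda_j-x)^2\le1/T .$$
The minimum of the left side over $x$ is $(\lambda_i-\lambda_j)^2/(2/w_i+2/w_j)$. If it exceeded $1/T$ for each $j$, a multiple of $w$ with mass below $T$ would be feasible in (3). So such a pair $(j,x)$ exists.

Let $i'$ be a neighbor of $i$ with the largest mean. If $x<\lambda_{i'}$, replace $(j,x)$ by $(i',\lambda_{i'})$, which does not increase the left side. Now $x\ge\lambda_l$ for all $l\ne i$. Set $\theta_i=x$, $\theta_j=x+\eta$, and $\theta_l=\lambda_l$ for the other arms. For small $\eta>0$, this vector is unimodal with best arm $j$, agrees with $\lambda$ outside the core, and satisfies $\|\lambda-\theta\|_w^2<1/M'$.

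By compactness, finitely many such $\theta$ serve all $w$. The minimax theorem for matrix games then gives a distribution $\pi$ on them with $b_{\rm in}\le1/M'$ and $b_{\rm out}=0$. The event $E=\{\tau<\infty,\ \hat\imath=i,\ N_{\rm in}(\tau)\le ML\}$ has probability at most $\delta$ under each of these $\theta$. Lemma F.1 gives
$$\sqrt L\le\sqrt{ML/M'}+\sqrt{\log(1/\mathbb P_\lambda(E))},$$
so $\mathbb P_\lambda(E)\to0$. Stopping with $\hat\imath\ne i$ adds probability at most $\delta$. ∎

**Lemma B.2.** *Let $\lambda\in\mathcal S$ and $0<M<T=T^\star(\lambda)$. For an algorithm that satisfies (1) at $\lambda$, put $\kappa=Mb_{\rm in}+\varepsilon Tb_{\rm out}$. For an arbitrary algorithm, put $\kappa=M\max\{b_{\rm in},b_{\rm out}\}$. In both cases,*
$$\max_{\theta\in\operatorname{supp}\pi}\mathbb P_\theta(\tau>ML)\ge\delta^{\kappa+o(1)} .$$
*If $\kappa<1$, it follows that $\max_{\theta\in\operatorname{supp}\pi}Q(\theta)\ge M$.*

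*Proof.* Let $t=\lfloor ML\rfloor$. By Lemma B.1, $\mathbb P_\lambda(\tau>t)\to1$. For an arbitrary algorithm, apply Lemma F.1 to $\{\tau>t\}$ at time $\min\{\tau,t\}$, with $B=\kappa L$.

Now assume (1) at $\lambda$. Then $\tau$ is $\mathbb P_\lambda$-almost surely finite for small $\delta$, and Lemma B.1 gives $\liminf\mathbb E_\lambda[N_{\rm in}(\tau)]/L\ge T$. Subtracting this from (1) gives
$$\limsup\mathbb E_\lambda[N_{\rm out}(\tau)]/L\le\varepsilon T .$$
Fix $\eta>0$. By Markov's inequality, the event $\{\tau>t,\ N_{\rm out}(t)\le(\varepsilon+\eta)TL\}$ has $\mathbb P_\lambda$-probability at least $\eta/(\varepsilon+\eta)-o(1)$. Apply Lemma F.1 to it with $B=(\kappa+\eta Tb_{\rm out})L$, and let $\eta\to0$.

The last assertion holds because the support of $\pi$ is finite. ∎

### B.2 Proof of Theorem 2.1

Reversing the order of the arms if necessary, take $i<i^\star(\mu)$ with $\mu_{i+1}-\mu_i=d_1$. Let $x=(\mu_i+\mu_{i+1})/2$. For $g>0$, define
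$$\lambda=(\mu_1,\dots,\mu_{i-1},\ x+g,\ x,\dots,x).$$
This vector is unimodal with best arm $i$. By (F2), $T^\star(\lambda)\ge8/g^2$, which exceeds $M$ for small $g$. Let $\pi$ be the point mass at $\mu$, so that $b_{\rm in}=(d_1/2+g)^2/2$. Apply Lemma B.2 with $\varepsilon=0$, and let $g\to0$. ∎

### B.3 Proof of Theorem 2.2

Fix $k\in[K-1]$. Let $h=\lfloor k/2\rfloor$ and $i=K-k$. Draw $r$ uniformly from $\{0,\dots,k-h-1\}$, and arrange the means from left to right in the following order of ranks:
$$\underbrace{K,\ K-1,\ \dots,\ k+1,\ k}_{\text{positions }1,\dots,i+1},\qquad\underbrace{k-1,\ \dots,\ k-r}_{r\text{ positions}},\qquad\underbrace{1,\ 2,\ \dots,\ k-r-1}_{k-r-1\text{ positions}}.$$
This defines a distribution $\pi$ on $[\mu]$. For $g>0$ with $g\ge s_k$, take the decoy
$$\lambda=(\mu_{(K)},\dots,\mu_{(k+2)},\ \mu_{(k+1)}+g,\ \mu_{(k+1)},\dots,\mu_{(k+1)}).$$
Its best arm is $i$, and $8/g^2\le T^\star(\lambda)\le12/g^2$ by (F2). Every arrangement agrees with $\lambda$ before position $i$, differs by $g$ at $i$, and differs by $s_k$ at $i+1$. Hence $b_{\rm in}\le g^2/2$.

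Fix a position after $i+1$, and put $x_j=\mu_{(j)}-\mu_{(k+1)}$. A rank $j\le h$ sits at position $i+1+r+j$, so it occupies the fixed position with probability at most $1/(k-h)\le2/k$. A rank $j$ with $h<j\le k$ has $x_j^2\le kU_k/(h+1)\le2U_k$. Therefore
$$2b_{\rm out}\le\frac2k\sum_{j\le h}x_j^2+2U_k\le4U_k .$$

For an algorithm in $\mathcal A_\varepsilon$, choose any $g$ with $g^2>s_k^2+48\varepsilon U_k$, and let $M=1/g^2$. Then $\kappa\le\frac12+24\varepsilon U_k/g^2<1$. Lemma B.2 yields $\max_{[\mu]}Q\ge1/(s_k^2+48\varepsilon U_k)$.

For an arbitrary algorithm, choose $g^2=U_k$ and any $M<1/(2U_k)$. Then $\kappa\le2MU_k<1$, so $\max_{[\mu]}Q\ge1/(2U_k)$.

In both cases, maximize over $k$. ∎

### B.4 Proof of Theorem 2.3

Let $m=\min\{K,\lfloor\varepsilon^{-1/3}\rfloor\}$. If $m\le2$, then $\ell\le\log81$ and Theorem 2.2 suffices. Otherwise let $Z=\sum_{j=3}^m1/j$, so that $c\ell\le Z\le m$. For $3\le j\le m$, define $\theta^j\in\mathcal S$ by
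$$\theta^j_l=0\quad(l<j),\qquad\theta_j^j=\sqrt j,\qquad\theta_l^j=-l\sqrt\varepsilon\quad(l>j).$$
This instance has $U_k=j/k\ge1$ for $k<j$, and $s_k^2\ge\varepsilon$ for $k\ge j$. Hence $G_\varepsilon(\theta^j)\le1/\varepsilon$.

Let $\pi(\theta^j)=1/(jZ)$, and take
$$\lambda=(g,\ 0,\ -3\sqrt\varepsilon,\ -4\sqrt\varepsilon,\ \dots,\ -K\sqrt\varepsilon).$$
Then $T^\star(\lambda)=8/g^2$ and $b_{\rm in}=g^2/2$. Fix $l\ge3$. Since $m\sqrt\varepsilon\le m^{-1/2}$, the quantity $(\lambda_l-\theta^j_l)^2$ is $0$ if $j<l$, at most $1/m$ if $j>l$, and at most $2l$ if $j=l$. Thus $2b_{\rm out}\le1/m+2/Z\le3/Z$.

Choose $g^2=25\varepsilon/Z$ and $M=1/g^2$. Then $\kappa\le\frac12+\frac{12}{25}<1$. By Lemma B.2, some $j$ has $Q(\theta^j)\ge Z/(25\varepsilon)\ge ZG_\varepsilon(\theta^j)/25$. ∎

### B.5 Proof of Theorem 2.4

Take $\lambda=(g/2,-g/2,\dots,-g/2)$, for which $T=T^\star(\lambda)=8/g^2$. Let $\pi$ be uniform on $\mu^{(3)},\dots,\mu^{(K)}$, and put $F=2(K-2)/\Delta^2$. Then
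$$b_{\rm in}=\frac1T,\qquad b_{\rm out}=\frac1T+\frac{1+g/\Delta}F .$$
The inequality $(x+y)^2\le2x^2+2y^2$ also gives $b_{\rm out}\le2/T+2/F$.

*(i)* Choose $g$ so that $T=F/(2\varepsilon)$. Then $g/\Delta\le\sqrt{8\varepsilon}$, and
$$\kappa\le M/T+\varepsilon+(1+\sqrt{8\varepsilon})/2 .$$
This is less than $1$ whenever $M<(1-5\sqrt\varepsilon)T/2$. Lemma B.2 gives the claim.

*(ii)* Choose $g$ so that $T=FL/(128r)$, the value in the statement. The instance $\theta=(0,\eta,-g/2,\dots,-g/2)$ has best arm $2$ for $\eta>0$. Lemma 1 of Kaufmann et al. (2016) states, for a $\delta$-correct strategy and two instances with different best arms, that
$$\sum_j\mathbb E_\lambda[N_j(\tau)]\,(\lambda_j-\theta_j)^2/2\ge\log\frac1{2.4\delta}.$$
Letting $\eta\to0$ gives $\mathbb E_\lambda[N_{\rm in}(\tau)]\ge T(L-1)$. Hence $\mathbb E_\lambda[N_{\rm out}(\tau)]\le2rT$.

Let $t=\lfloor TL/16\rfloor$. Apply Lemma F.1 to the point mass at $\theta$ and the event $\{\tau\le t,\ \hat\imath=1\}$, and let $\eta\to0$. This gives $\mathbb P_\lambda(\tau\le t)\le\delta^{9/16}+\delta\le1/4$. By Markov's inequality, $E=\{\tau>t,\ N_{\rm out}(t)\le8rT\}$ then has $\mathbb P_\lambda(E)\ge1/2$. On $E$, for the mixture $\pi$,
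$$\sum_jN_j(t)b_j\le L/16+16r+L/8\le L/4 .$$
By Lemma F.1, some $\mu^{(j)}$ gives $E$ probability at least $\exp(-(\sqrt L/2+\sqrt{\log2})^2)>\delta$. ∎

## C BACKTRACKING SEARCH

The walk relies on the fact that instances with distant peaks differ on a short window.

**Lemma C.1.** *Let $\theta,\mu\in\mathcal S$, $a=i^\star(\theta)$ and $k\ge1$. If $|i^\star(\mu)-a|\ge2k-1$, then*
$$\sum_{|j-a|\le2k-1}(\theta_j-\mu_j)^2\ge k\,U_k(\theta)/2 .$$

*Proof.* By symmetry, assume $i^\star(\mu)\ge a+2k-1$. The $k$ largest means of $\theta$ are carried by an interval $I\subseteq[a-k+1,a+k-1]$. Each $q$ in $J=[a+k,a+2k-1]$ has $\theta_q\le\theta_{(k+1)}$, because the arms $a,\dots,a+k$ all have means at least $\theta_q$.

Match $I$ with $J$. A matched pair $j<q$ has $\mu_j\le\mu_q$. Hence
$$(\theta_j-\mu_j)-(\theta_q-\mu_q)\ge\theta_j-\theta_{(k+1)}\ge0,$$
and so $(\theta_j-\mu_j)^2+(\theta_q-\mu_q)^2\ge(\theta_j-\theta_{(k+1)})^2/2$. Sum over the pairs. ∎

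**Lemma C.2.** *If $v\le U(\mu)$, the walk of phase $p$ returns $i^\star(\mu)$ with probability at least $1-\delta_p$.*

*Proof.* Call a step *bad* if $\sum_{j\in W}(\hat\mu_j-\mu_j)^2\ge k'v/8$, and *good* otherwise. Given the past, $\lceil n/k'\rceil\sum_{j\in W}(\hat\mu_j-\mu_j)^2$ is chi-square with at most $K$ degrees of freedom. The sum of these variables over the $2D$ steps is therefore stochastically dominated by a chi-square with $2DK$ degrees of freedom. By (F4), it is at most $\chi$ with probability at least $1-\delta_p$. Each bad step contributes at least $nv/8=5\chi/D$. On this event, the number $b$ of bad steps is thus at most $D/5$.

A good step has two properties.

- If the top claim is true, the step pushes, because $\theta=\mu$ is admissible.
- Any claim that it pushes is true. Indeed, the triangle inequality gives $\sum_W(\theta_j-\mu_j)^2<k'v/2$, and $W$ contains all arms within distance $2k'-1$ of $i^\star(\theta)$. Lemma C.1 then forces $|i^\star(\mu)-i^\star(\theta)|\le2k'-2$.

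So at most $b$ false claims are ever pushed. A step that does not push is either bad or removes a false claim, so there are at most $2b$ such steps. Giving the initial claim height $0$, the final height is at least $2D-4b$.

The claims at heights $D$ and above have $k=1$, and by the pushing rule they all name the same arm. There are at least $D-4b+1>b$ of them. One of them is therefore true, and that arm is $i^\star(\mu)$. ∎

**Proof of Theorem 3.1.** In the test, an empirical difference deviates by $\sqrt v/2$ in a given direction with probability at most $\delta_p$. A wrong candidate has a neighbor that is at least as good, so it is accepted with probability at most $\delta_p$. The total error probability is at most $\sum_p\delta_p\le\delta/2$.

Suppose that $v\le U$. Since $U\le U_1$, the best arm beats its neighbors by at least $\sqrt v$. Together with Lemma C.2, this shows that the phase stops with probability at least $1-3\delta_p$. Note that $3\delta_p\le\min\{\delta/2,1/4\}$.

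Since $|W|\le12k'$, a step uses at most $12n+K$ samples. Phase $p$ therefore uses at most
$$C\big(DK+\log(1/\delta_p)\big)/v+CDK$$
samples. Let $p_0$ be the first phase with $v\le U$. For small $\delta$, we have $p_0=O(\log L)$, and $v>U/2$ in that phase. Summing the geometric series, phases $0,\dots,p_0$ use at most $(C/U+o(1))L$ samples. Phase $p_0+q$ is reached with probability at most $4^{-q}$ and uses $O(2^q(L+q))$ samples. The expected total is thus $O(L)$. ∎

## D GUESS AND VERIFY

We prove Lemma 3.2.

**Correctness and Quantile.** Condition on stage 1, so that the counts $m(t)$ are deterministic. Let $t_\mu$ be the first round with $\|\lambda-\mu\|^2_{m(t)}\ge\Lambda$, if there is one.

Such a round exists when $i\ne i^\star(\mu)$. In that case some $j\in\mathcal N(i)$ has $\mu_j\ge\mu_i$, so (3) and (F3) give $\|\lambda-\mu\|_{n^\star(\lambda)}\ge1$, and the final counts are at least $\Lambda n^\star(\lambda)$.

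By the triangle inequality, passing the check of round $t_\mu$ requires
$$\|\hat\mu(t_\mu)-\mu\|_{m(t_\mu)}\ge\sqrt{K/2}+\sqrt{\log(2/\delta)} .$$
By (F4), this has probability at most $\delta/2$. Outside this event, stage 2 does not output a wrong arm. Moreover, if it ends in round $t$, then $\lambda$ survives at $n^\lambda((t-1)/\Lambda)$. The stage then uses at most $t+K\le\Lambda\Phi(\mu)+K+1$ samples.

Stage 1 uses $o(L)$ samples. Adding the guarantees of Theorem 3.1 gives $\delta$-correctness and the bound on $Q$.

**Expectation.** Let $\mathcal G$ be the event that all empirical means of stage 1 are within $L^{-1/4}$ of the true means. Then $\mathbb P_\mu(\mathcal G^c)\le2Ke^{-L^{1/6}/2}$. Stage 2 is skipped when $T^\star(\lambda)>L$, so it always uses $O(L^2)$ samples. Its expected cost on $\mathcal G^c$ is therefore $o(1)$.

On $\mathcal G$ and for small $\delta$, we have $i=i^\star(\mu)$. We also have $\|\lambda-\mu\|_\infty\le L^{-1/4}$, because $\mu_j$ is the smallest true mean between $j$ and $i$. By continuity of $T^\star$, stage 2 is run and uses at most $(1+\varepsilon+o(1))T^\star(\mu)L$ samples. In each of its $O(L)$ rounds, $\|\lambda-\mu\|_{m(t)}=O(L^{1/4})=o(L^{3/8})$. By (F4) and a union bound, all checks pass with probability $1-o(1)$.

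Stage 3 is thus entered with probability $o(1)$, and its conditional expected cost is $O(L)$. This proves (1). ∎

## E SCHEDULES

By Lemma 3.2, it suffices to bound the mass of any nonzero point $n$ of the path at which $\lambda$ survives under $\mu$.

### E.1 Proof of Theorem 3.3

For $j\in\mathcal N(i)$, put $g_j=\lambda_i-\lambda_j$ and $\gamma_j=\mu_i-\mu_j$. We have $n_j\le n_i=h$. By (F3) and (F1),
$$(g_j-\gamma_j)^2\le\frac2h+\frac2{n_j}\le\frac4{n_j},\qquad g_j^2=\frac2{n_i^\star}+\frac2{n_j^\star}\le\frac4{n_j}.$$
Hence $n_j\le16/\gamma_j^2$. If moreover $\gamma_j\le0$, then
$$g_j^2+\gamma_j^2\le(g_j-\gamma_j)^2\le\frac4h+\frac2{n_j^\star}\le\frac4h+g_j^2 ,$$
and so $h\le4/\gamma_j^2$.

Suppose first that $i=i^\star(\mu)$. By (F1), $n_i^\star\le\sum_{j\in\mathcal N(i)}n_j^\star$, and hence $h\le\sum_{j\in\mathcal N(i)}n_j$. Since $\gamma_j^2\ge U_1\ge U$, the mass is at most $64/U$.

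Otherwise, let $j$ be the neighbor of $i$ on the side of $i^\star(\mu)$, so that $\gamma_j\le0$. If $|\gamma_j|\ge d_2$, the mass is at most $3h\le12/d_2^2$. If $|\gamma_j|<d_2$, then the other neighbor $j'$, when it exists, has $|\gamma_{j'}|\ge d_2$. The mass is then at most $2h+n_{j'}\le8/d_1^2+16/d_2^2$.

This proves the first bound. The others follow from $U\ge d_1^2/2$ (Lemma F.2) and $d_1\ge\min_ks_k$. ∎

### E.2 Proof of Theorem 3.4

Let $\lambda$ survive at the point (4). Its mass is $M+y$, and $\varepsilon M\le y\le M$. Let $i'$ be a neighbor of $i$ with the largest mean under $\lambda$. Put $g=\lambda_i-\lambda_{i'}$ and $\rho=\sqrt{12/M}$. By (F1), (F2) and $M\le T$,
$$\frac2{Mw_i}+\frac2{Mw_{i'}}=\frac{g^2T}M\le\rho^2,\qquad g\le\rho .\tag{5}$$
Survival then gives $|\mu_j-\lambda_j|\le\rho$ for $j\in\{i,i'\}$, and (F3) gives $|\mu_i-\mu_{i'}-g|\le\rho$. Hence
$$|\mu_i-\lambda_i|\le\rho,\qquad|\mu_{i'}-\lambda_i|\le2\rho,\qquad|\mu_i-\mu_{i'}|\le2\rho .\tag{6}$$

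**Common Step for (i) and (ii).** Put
$$G=G_\varepsilon(\mu),\qquad V=\frac1{\varepsilon G},\qquad\gamma=\frac1{40\sqrt G}\le\frac{\sqrt V}{40}.$$
Since $1/U\le2G$ and the mass is at most $2M$, we only need to bound $M$. If $2\rho>\gamma$, then $M\le CG$. So assume $2\rho\le\gamma$.

The set $I=\{j:\mu_j\ge\lambda_i-\gamma\}$ is an interval, and by (6) it contains $i$ and $i'$. Write $|I|=k+1$, with $k\ge1$. By (6) again, the two smallest means in $I$ lie in $[\lambda_i-\gamma,\lambda_i+\gamma]$. Thus $s_k^2\le4\gamma^2\le1/(2G)$, and (2) gives $U_k\ge V/2$.

For $k\le r<K$, extend $I$ to an interval of $r+1$ arms that carries the $r+1$ largest means. Each of its arms $j$ satisfies $|j-i|\le r$. Since $\lambda_j\le\lambda_i$, it also satisfies
$$0\le\mu_j-\mu_{(r+1)}\le|\mu_j-\lambda_j|+(\lambda_i-\mu_{(r+1)})_+ .$$
Minkowski's inequality over the $r$ best of these arms gives
$$\Big(\frac1r\sum_{|j-i|\le r}(\mu_j-\lambda_j)^2\Big)^{1/2}\ge\sqrt{U_r}-(\lambda_i-\mu_{(r+1)})_+ .\tag{7}$$
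For $r=k$, the right side is at least $\sqrt{V/2}-\gamma\ge\sqrt V/2$. Therefore
$$\sum_{|j-i|\le k}(\mu_j-\lambda_j)^2\ge kV/4 .\tag{8}$$

**Proof of (i).** For every $\lambda$, the number $k=\max\{0,|I|-1\}$ depends only on $\lambda_i$ and the multiset of means. Let $a(z)=a$ be uniform on $\{j\in[K]:|j-i|\le k\}$. This is the same audit for all instances in $[\mu]$, and the common step applies to each of them. By (8), $\|\lambda-\mu\|_a^2\ge V/24$. Survival gives $y\le24/V$, so $M\le y/\varepsilon\le24G$.

**Proof of (ii).** Let $R=\min\{K,\lceil\varepsilon^{-1/2}\rceil\}$. For $\zeta>0$, consider the interval $W=\{j:\lambda_j\ge\lambda_i-\zeta\}$, and let $m=|W|$. Let $a^\zeta$ be the average of three distributions on $[K]$:

1. the distribution proportional to $1/(1+|j-i|)$ on $\{|j-i|\le R\}$;
2. the uniform distribution on the one or two arms just outside $W$, or on $[K]$ if $W=[K]$;
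3. the uniform distribution on $\{|j-i|\le m\}$.

We claim that, for a universal constant $c_0>0$,
$$\|\lambda-\mu\|^2_{a^\zeta}\ge c_0V/\ell\qquad\text{whenever }\sqrt V/20\le\zeta\le\sqrt V/10 .\tag{9}$$

*Case $k\le R$.* The first distribution gives weight at least $c/(k\ell)$ to each arm with $|j-i|\le k$. The claim follows from (8).

*Case $k\ge m$.* The intervals $I$ and $W$ both contain $i$, and $I$ is longer. So $I$ contains an arm $j$ just outside $W$. This arm has weight at least $1/6$, and $\mu_j-\lambda_j\ge\zeta-\gamma\ge\sqrt V/40$.

*Case $R<k<m$.* Here $R<K$, so $k>\varepsilon^{-1/2}$. Let $r=\max\{k,\lfloor m/2\rfloor\}$, so that $m/3\le r<m$. Lemma F.2 gives $U_r\ge V/10$. The third distribution gives weight at least $c/m$ to each arm of $W$ and to each arm with $|j-i|\le r$.

- If $\mu_{(r+1)}\ge\lambda_i-2\zeta$, the right side of (7) is at least $\sqrt{V/10}-\sqrt V/5\ge\sqrt V/10$. This gives (9).
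- If $\mu_{(r+1)}<\lambda_i-2\zeta$, then $r\ne k$, so $r\le m/2$. At most $r$ arms have $\mu_j\ge\lambda_i-2\zeta$. Hence at least $m/2$ arms of $W$ have $\lambda_j-\mu_j\ge\zeta$, which again gives (9).

This proves the claim. Now take the audit $a(z)=a^{\zeta(z)}$ with $\zeta(z)^2=\ell/(c_0z)$. It does not depend on $\mu$. Inequality (9) applies to all $z$ between $100\ell/(c_0V)$ and $400\ell/(c_0V)$. If $y$ exceeded the upper end, this range would contribute at least $300$ to $\|\lambda-\mu\|_n^2$, contradicting survival. Hence $M\le y/\varepsilon\le400\ell G/c_0$.

**Proof of (iii).** Let $a(z)$ be uniform on $[K]\setminus\{i,i'\}$. Let $\mu=\mu^{(j)}$ and $F=2(K-2)/\Delta^2$. Note that $2/\Delta^2\le F$ and $1/U=(K-1)/\Delta^2\le F$.

If $2\rho\ge\Delta$, then $M\le24F$ and the mass is at most $48F$. Otherwise (6) shows that $j\notin\{i,i'\}$. Then $\mu_i=\mu_{i'}=0$ and $\lambda_j\le\lambda_i\le\rho$. By (F3) and (5), $\|\lambda-\mu\|_{Mw}^2\ge M/T$. Adding the audit of arm $j$, survival gives
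$$\frac MT+\frac yF\Big(1-\frac\rho\Delta\Big)^2\le1 .$$
In particular, $y\le4F$. If $y=M$, the mass is at most $8F$. If $y=\varepsilon T$, the product of the two terms is at most $1/4$, so $M(1-\rho/\Delta)^2\le F/(4\varepsilon)$. Since $\rho\sqrt M/\Delta=\sqrt{12}/\Delta\le\sqrt{6F}$, we obtain
$$\sqrt M\le\sqrt{F/(4\varepsilon)}+\sqrt{6F}.$$
In all cases, $\Phi(\mu)+C/U\le(1+C\sqrt\varepsilon)F/(4\varepsilon)$. ∎

## F TECHNICALITIES

**Optimal Counts.** In (3), every constraint is tight at the optimum, since otherwise $n_j$ could be reduced. Along the tight constraints, $dn_j/dn_i=-n_j^2/n_i^2$. Hence
$$\frac2{n_i^\star}+\frac2{n_j^\star}=(\lambda_i-\lambda_j)^2\quad(j\in\mathcal N(i)),\qquad(n_i^\star)^2=\sum_{j\in\mathcal N(i)}(n_j^\star)^2 .\tag{F1}$$
Let $g=\min_{j\in\mathcal N(i)}(\lambda_i-\lambda_j)$. The constraint with gap $g$ forces $n_i+n_j\ge8/g^2$, and giving $4/g^2$ to each core arm is feasible. Thus
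$$8/g^2\le T^\star(\lambda)\le12/g^2,\qquad\text{and}\quad T^\star(\lambda)=8/g^2\ \text{ if }i\in\{1,K\}.\tag{F2}$$
As a function of the gaps, $T^\star$ is nonincreasing and homogeneous of degree $-2$. It is therefore continuous.

**Two Inequalities.** For $i\ne j$ with $n_i,n_j>0$, the Cauchy–Schwarz inequality gives
$$(x_i-x_j)^2\le(2/n_i+2/n_j)\,\|x\|_n^2 .\tag{F3}$$
If $Y$ is chi-square with at most $q$ degrees of freedom, Gaussian concentration of the Euclidean norm gives
$$\mathbb P\big(\sqrt Y\ge\sqrt q+\sqrt{2x}\big)\le e^{-x}\qquad(x\ge0).\tag{F4}$$

**Change of Measure.** Let $\lambda$, $\pi$ and $b_j$ be as in Appendix B.

**Lemma F.1.** *Let $\sigma$ be a stopping time, and let $E$ be an event determined at time $\sigma$. Suppose that $\sigma<\infty$ and $\sum_jN_j(\sigma)b_j\le B$ on $E$. Then*
$$\max_{\theta\in\operatorname{supp}\pi}\mathbb P_\theta(E)\ge\exp\Big(-\big(\sqrt B+\sqrt{\log(1/\mathbb P_\lambda(E))}\big)^2\Big).$$

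*Proof.* Let $p=\mathbb P_\lambda(E)$, which we may assume positive, and let $\bar p=\mathbb E_{\theta\sim\pi}\mathbb P_\theta(E)$. Put $\beta_j=\lambda_j-\mathbb E_\pi\theta_j$, so that $\beta_j^2\le2b_j$. Let $Z_t=\sum_{s\le t}\beta_{I_s}(X_s-\lambda_{I_s})$.

The $\pi$-average of $\log(d\mathbb P_\lambda/d\mathbb P_\theta)$ at time $t$ equals $Z_t+\sum_jN_j(t)b_j$. Jensen's inequality gives
$$\bar p\ge e^{-B}\,\mathbb E_\lambda[\mathbf 1_Ee^{-Z_\sigma}].$$
For $u>0$, the process $\exp(uZ_t-u^2\sum_jN_j(t)\beta_j^2/2)$ is a nonnegative martingale with mean $1$ under $\mathbb P_\lambda$. Hence $\mathbb E_\lambda[\mathbf 1_Ee^{uZ_\sigma}]\le e^{u^2B}$. By Hölder's inequality,
$$p^{1+u}\le\mathbb E_\lambda[\mathbf 1_Ee^{-Z_\sigma}]^u\ \mathbb E_\lambda[\mathbf 1_Ee^{uZ_\sigma}]\le(e^B\bar p)^ue^{u^2B}.$$
Thus $\log(1/\bar p)\le(1+u)B+(1+1/u)\log(1/p)$. Take the infimum over $u$. ∎

**Sorted Means.**

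**Lemma F.2.** *For every $\mu\in\mathcal S$, we have $1/U\le\min\{H_1,2/d_1^2\}$. If $\varepsilon\in(0,1]$ and $\varepsilon^{-1/2}\le r<K$, then $U_r\ge1/(10\,\varepsilon\,G_\varepsilon(\mu))$.*

*Proof.* Keeping only the first term of $U_k$ gives $1/U_k\le k/(\mu_{(1)}-\mu_{(k+1)})^2\le H_1$.

Next, $U_1\ge d_1^2$. Among any three arms, two lie weakly on the same side of the peak, and their means differ by at least $d_1$. For $k\ge2$, this gives $\mu_{(k-1)}-\mu_{(k+1)}\ge d_1$. Hence $U_k\ge\frac{k-1}kd_1^2\ge d_1^2/2$.

For the last claim, let $h=\lceil r/2\rceil$. Then
$$\sum_{k=h}^rs_k=\mu_{(h)}-\mu_{(r+1)}\le\sqrt{2U_r},$$
and the sum has at least $r/2$ terms. So some $k\in[h,r]$ has $s_k^2\le8U_r/r^2\le8\varepsilon U_r$. The same $k$ has $U_k\le(r/k)U_r\le2U_r$. Therefore $1/G_\varepsilon(\mu)\le s_k^2+\varepsilon U_k\le10\varepsilon U_r$. ∎
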